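# Stable Ontology Similarity without Expert Rates: An Exact Error Formula in Prime Powers

Claude

*Autonomous unpublished manuscript*

Similarity on an ontology tree can be learned by giving its $k$ branches expert rates and applying a stable $k$-partite ranking algorithm. Similarity does not depend on the order of the branches, so we ask what is lost when the rates are withheld. We consider algorithms that assign $d$ scores to each of $n$ vertices, with score stability between $1/M$ and $1/\sqrt M$ on samples of size $M$. Their minimax error converges to an integer, which counts the pairs of branches that must be confused. This integer vanishes exactly when $d>n-k$. For $d\ge6$ and large $n$, it is found by writing $k$ in base $p$, counting the pairs inside the resulting blocks, and maximizing over primes $p$. The proof determines which coincidence patterns can be avoided by equivariant maps from arbitrary free complexes of the symmetric group, in a dimension independent of $k$.

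## 1. Introduction and Motivations

An ontology tree divides its concepts into $k$ branches, and concepts in one branch should be more similar than concepts in different branches. Gao and Xu [1] learn a score $f$ on the vertices and measure dissimilarity by $|f(u)-f(v)|$. Experts give the branches rates $1,\dots,k$, and $f$ is fitted to these rates by ranking. The analysis rests on stability under the replacement of a sample point by another of the same rate.

The rates appear to be dispensable, since the target similarity depends only on which vertices share a branch. Can a stable algorithm learn from that information alone?

*Example 1.* Take three vertices and two branches, with the branch distributions concentrated at vertices $1$ and $2$. Move the mass of one branch at a time to the unused vertex:
$$(1,2)\longrightarrow(3,2)\longrightarrow(3,1)\longrightarrow(2,1).$$
The supports stay disjoint throughout. An algorithm that ignores rates returns the same real score function at both ends. The expected difference between the mean scores of the branches therefore changes sign, and vanishes somewhere on the way. If the algorithm is stable enough, the actual difference is small there too.

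Stability bounds are known for general learning [2], ranking [3], and triplet learning [4]. They control the gap between training and test error, whereas we ask how small the error itself can be. The accuracy collapse in [5] is caused by the absence of a good low-dimensional embedding. In our problem a perfect one-dimensional embedding always exists. Topological obstructions have also been used for replicability [6] and continuous canonicalization [7].

The link with topology here is that $k$ distributions with disjoint supports form a point of the deleted product of a simplex, the space underlying the topological Tverberg theorem [8]. Consider equivariant maps from a highly connected free $\mathfrak S_k$-complex to $(\mathbb R^d)^k$. When $k$ is a prime power, all $k$ coordinates must coincide somewhere [9, 10]. For other $k$, Özaydin [9] avoided this total coincidence in the critical dimension. Avvakumov, Karasev, and Skopenkov [11] avoided it for every finite free complex when $d\ge2$, and [12] treats $d=1$ for most $k$.

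Our problem requires control of all *partial* coincidences as well. When $d$ is sufficiently large in terms of $k$, such control can be deduced by general position from a theorem of Leary and Nucinkis [13]: every finite group acts on a finite-dimensional contractible complex with stabilizers of prime power order.

We prove that dimension six suffices for every $k$, and use this to find the exact limiting error of stable learning without rates. The proof follows the higher-limit method of Jackowski, McClure, and Oliver [14]. It also uses a splitting from the theory of FI-modules [15], a theory applied to homotopy groups of configuration spaces in [16]. The main new step is Lemma 12, a vanishing bound that does not depend on $k$.

Section 2 states the results. Section 3 reduces the learning problem to equivariant maps, Section 4 finds the unavoidable coincidences, and Section 5 constructs optimal maps.

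## 2. Formal Setting and Main Results

Let $V=\{1,\dots,n\}$ with $n\ge k\ge2$. Let $X$ be the space of tuples $\mathcal D=(\mathcal D_1,\dots,\mathcal D_k)$ of probability measures on $V$ with pairwise disjoint supports. These are the conditional distributions of the unknown branches.

A sample $\mathcal T=(\mathcal T_1,\dots,\mathcal T_k)$ contains $m$ independent draws from each $\mathcal D_a$, and $M=km$. The parts have equal sizes so that their sizes cannot serve as rates. An algorithm is a deterministic map from samples with disjoint parts to functions $f_{\mathcal T}:V\to\mathbb R^d$. The case in [1] is $d=1$.

*Definition 2.* The similarity error of $f$ is
$$er(f)=\frac12\sum_{a\ne b}\mathbf E_{u,v\sim\mathcal D_a,\;v'\sim\mathcal D_b}\Big(1+|f(u)-f(v)|^2-|f(u)-f(v')|^2\Big)_+ ,\tag{1}$$
where $u,v,v'$ are independent and $|\cdot|$ is the Euclidean norm.

This is the standard triplet loss [17]. It is also the hinge ranking loss of [1] applied to the similarity $-|f(u)-f(\cdot)|^2$. A constant function has error $\binom k2$.

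*Definition 3.* An algorithm is *rate-free* if permuting the parts of $\mathcal T$ does not change $f_{\mathcal T}$. It has *uniform score stability* $\mu$ if $|f_{\mathcal T}(v)-f_{\mathcal T'}(v)|\le\mu$ for all $v$ whenever $\mathcal T$ and $\mathcal T'$ differ in one point of one part. Put
$$\mathcal E(M,\mu)=\inf\ \sup_{\mathcal D\in X}\ \mathbf E_{\mathcal T}\,er(f_{\mathcal T}),$$
with the infimum over rate-free algorithms of score stability $\mu$.

Let $p$ be a prime and write $k=\sum_ja_jp^j$ with $0\le a_j<p$. The *base-$p$ partition* of $k$ has $a_j$ parts equal to $p^j$. Define
$$\theta(k)=\max_{p\text{ prime}}\ \sum_j a_j\binom{p^j}{2}.\tag{2}$$
For example, $\theta(6)=10$, $\theta(15)=78$, and $\theta(36)=502$. For prime powers $\theta(k)=\binom k2$. The prime number theorem gives $\theta(k)/\binom k2\to1$.

**Theorem 4.** *For $n\ge k\ge2$ and $d\ge1$ there are an integer $\nu=\nu(n,k,d)$ and a constant $c=c(n,k,d)$ such that, for all $m\ge1$ and $0<\mu\le1$,*
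$$\nu\,(1-2M\mu^2)\ \le\ \mathcal E(M,\mu)\ \le\ \min\Big\{\nu+\frac{c}{M\mu},\ \frac{c}{\mu\sqrt M}\Big\}.\tag{3}$$
*The integer $\nu$ has the following properties.*

*(a) With $t=\min\{k,\ 1+\lfloor (n-k)/d\rfloor\}$, one has $\theta(t)\le\nu\le\binom t2$.*

*(b) If $d\ge6$ and $n\ge k+d(k-1)$, then $\nu=\theta(k)$.*

Thus $\mathcal E(M,\mu)\to\nu$ whenever $M\mu\to\infty$ and $M\mu^2\to0$. This is precisely the range used in [1], where $\mu$ is a multiple of $1/(\lambda M)$, with $\lambda\to0$ and $\lambda\sqrt M\to\infty$.

In this range, one score suffices for consistency when rates are supplied (Lemma 8). Without rates, exactly $n-k+1$ scores are needed. If $k$ is a prime power and $n\ge k+d(k-1)$, no rate-free algorithm improves asymptotically on a constant function in the worst case. The threshold $M^{-1/2}$ is sharp, since the error tends to zero when $M\mu^2\to\infty$.

Part (b) comes from a topological theorem. The *type* of $x\in(\mathbb R^d)^k$ is the partition of $k$ formed by the multiplicities of its distinct coordinates.

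**Theorem 5.** *Let $d\ge6$, and let $\mathcal F$ be a set of partitions of the integer $k$ that is closed under splitting parts. Let $U\subseteq(\mathbb R^d)^k$ consist of the points whose type is in $\mathcal F$. Every free $\mathfrak S_k$-CW complex has an equivariant map to $U$ if and only if $\mathcal F$ contains the base-$p$ partition of $k$ for every prime $p$.*

For $k=15$, the theorem of [11] bounds the number of coincident pairs by $91$. Theorem 5 gives the optimal bound $78$.

## 3. Stability Analysis

The group $\mathfrak S_k$ permutes the coordinates of $X$ and of $(\mathbb R^d)^k$.

*Definition 6.* Let $\nu$ be the least integer for which some continuous equivariant map $\Phi:X\to(\mathbb R^d)^k$ has, at every $\mathcal D$, at most $\nu$ pairs $a<b$ with $\Phi_a(\mathcal D)=\Phi_b(\mathcal D)$.

**Lemma 7.** *The lower bound in (3) holds.*

*Proof.* Let $y_a=\sum_v\mathcal D_a(v)f(v)$ and $s_a=\sum_v\mathcal D_a(v)|f(v)-y_a|^2$. The expression in parentheses in (1) has expectation $1+s_a-s_b-|y_a-y_b|^2$. Hence the two orders of a pair $\{a,b\}$ together contribute at least $1-|y_a-y_b|^2$ to (1).

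Take $f=f_{\mathcal T}$ and define $\Phi_a(\mathcal D)=\mathbf E_{\mathcal T}\,y_a$. This is a polynomial in $\mathcal D$, and $\Phi$ is equivariant because the algorithm is rate-free. So at some $\mathcal D$ there are at least $\nu$ pairs with $\mathbf E(y_a-y_b)=0$.

Resampling one point changes $y_a-y_b$ by at most $2\mu$. For each of these pairs, the Efron–Stein inequality, summed over coordinates, gives
$$\mathbf E|y_a-y_b|^2\le\tfrac12M(2\mu)^2=2M\mu^2 .$$
All other pairs contribute nonnegative amounts. $\square$

**Lemma 8.** *Both upper bounds in (3) hold. If rates may be used, error $c/(M\mu)$ is attainable with $d=1$ and stability $\mu$.*

*Proof.* Let $n_a(v)$ count the occurrences of $v$ in $\mathcal T_a$. Suppose that vectors $\Psi_a(\mathcal T)$ have norm at most $R$ and change by at most $\eta$ under one replacement. For an integer $h\ge1$, set
$$f_{\mathcal T}(v)=\sum_a\min\{1,n_a(v)/h\}\,\Psi_a(\mathcal T).\tag{4}$$
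This algorithm is rate-free if $\Psi$ is equivariant. For a given $v$ and two neighboring samples, at most one index $a$ contributes, so its stability is $R/h+\eta$.

A binomial variable $Z$ with parameters $m,\pi$ satisfies
$$\pi\,\mathbf P(Z<h)\le \pi h\,\mathbf E\frac1{Z+1}\le \frac h{m+1}.$$
The expected $\mathcal D_a$-mass of $\{v:n_a(v)<h\}$ is therefore at most $nh/m$. Outside this set, $f_{\mathcal T}=\Psi_a$. The loss never exceeds $1+4R^2$, so
$$\mathbf E\,er(f_{\mathcal T})\le\mathbf E\sum_{a<b}\big(1-|\Psi_a-\Psi_b|^2\big)_++3\binom k2(1+4R^2)\frac{nh}m.\tag{5}$$
With rates, take $\Psi_a=a$ and $h=\lceil k/\mu\rceil$.

For the first rate-free bound, take $\Phi$ as in Definition 6. Having at most $\nu$ coincident pairs is an open condition, and $X$ is compact. By polynomial approximation and averaging over $\mathfrak S_k$, we may assume that $\Phi$ is Lipschitz. After rescaling, at most $\nu$ pairs are at distance less than $1$ at any point.

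Let $\Psi$ be the value of $\Phi$ at the empirical distributions. Then $\eta\le L/m$ for a constant $L$. If $m\mu\ge2L$, take $h=\lceil2R/\mu\rceil$ in (5). Otherwise the constant function satisfies the claimed bound.

For the second bound, take $h=\lceil2^{n+2}/\mu\rceil$ and the real scores
$$\Psi_a=\sum_{v=1}^n2^v\min\Big\{1,\ \frac1h\Big(n_a(v)-\frac m{2n}\Big)_+\Big\}.$$
We may use $R=2^{n+1}$ and $\eta=R/h$. If $h>m/(2n)$, the constant function again suffices, so assume $h\le m/(2n)$.

Every part has a vertex with count at least $m/n$. Unless some count lies strictly between $m/(2n)$ and $m/(2n)+h$, the $\Psi_a$ encode disjoint nonempty sets in binary, and are distinct integers. This interval lies in $[m/(2n),m/2]$. By Stirling's formula, a binomial count takes each value in it with probability $O_n(m^{-1/2})$, uniformly in the success probability. Thus (5) is $O_{n,k}(h/\sqrt m)$. $\square$

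## 4. Unavoidable Coincidences

We use two known facts. First, $X$ is a free $\mathfrak S_k$-CW complex that has dimension $n-k$ and is $(n-k-1)$-connected [8]. Second, let $W$ be a real representation of an elementary abelian $p$-group, without nonzero fixed vectors. Then every equivariant map from a $(\dim W-1)$-connected free complex to $W$ has a zero [9, 10].

**Lemma 9.** *Let $B_1,\dots,B_s\subseteq\{1,\dots,k\}$ be disjoint sets whose sizes are powers of one prime $p$. If $n-k\ge d\sum_i(|B_i|-1)$, then every equivariant map $\Phi:X\to(\mathbb R^d)^k$ takes a value that is constant on each $B_i$.*

*Proof.* Let an elementary abelian $p$-group act regularly on each $B_i$, and take the product of these groups. For $a\in B_i$, subtract from $\Phi_a$ the average of $\Phi$ over $B_i$. This gives an equivariant map to a representation of dimension $d\sum_i(|B_i|-1)$ without nonzero fixed vectors. It has a zero. $\square$

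**Corollary 10.** *With $t$ as in Theorem 4, one has $\theta(t)\le\nu\le\binom t2$.*

*Proof.* Apply Lemma 9 to the base-$p$ partitions of $t$ to obtain the lower bound.

The upper bound is trivial for $t=k$. Otherwise $dt>n-k$. The points with at most $k-t$ distinct coordinates form a finite union of subspaces of codimension $dt$. Its complement is $(dt-2)$-connected, so the free complex $X$ maps to it equivariantly. The multiplicities $b_i$ of a point of this complement satisfy $\sum(b_i-1)\le t-1$, whence $\sum\binom{b_i}2\le\binom t2$. $\square$

## 5. Optimal Equivariant Maps

We construct the map in Theorem 5 one prime at a time. Section 5.1 shows that a coefficient module involving only $e$ points produces no obstruction above degree $2e$. Section 5.2 shows that the $i$th homotopy groups involve at most $(i-1)/2$ points at a time. The obstructions lie in degree $i+1$, so they vanish.

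### 5.1. Complexes of Clusters

Fix a prime $p$. A *weighted set* is a finite set $S$ with weights in $\{1,p,p^2,\dots\}$. The weight of a subset is the sum of its weights, and $\operatorname{Aut}S$ is the group of weight-preserving permutations. Call $S$ *reduced* if every weight occurs fewer than $p$ times. Equivalently, $p\nmid|\operatorname{Aut}S|$.

A *cluster* is a subset with at least two elements whose weight is a power of $p$. A cluster is never reduced, since the multiplicity of its least weight is divisible by $p$.

A family of sets is *laminar* if any two members are nested or disjoint. The laminar families of clusters form a simplicial complex. Let $C(S)$ be its augmented integral chain complex, graded so that a family of $j$ clusters has degree $j$. Put $\bar C(S)=C(S)\otimes\mathbb F_p$. For reduced $S$, this is $\mathbb F_p$ in degree zero.

Group homology and Ext of complexes are taken in the derived sense. Let $\mathcal P(S)$ be the poset of partitions of $S$ into clusters and singletons, ordered by refinement. Let $\mathcal P^+(S)$ omit the discrete partition.

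**Lemma 11.** *Put $\Gamma=\operatorname{Aut}S$.*

*(i) $C(S)$ is equivariantly quasi-isomorphic to the relative chain complex $C'$ of $(\mathcal P(S),\mathcal P^+(S))$.*

*(ii) $\bar C(S)$ is quasi-isomorphic to a bounded complex of finitely generated projective $\mathbb F_p\Gamma$-modules.*

*(iii) If $S$ is not reduced, then $H_*(\Gamma;\bar C(S))=0$.*

*Proof.* (i) The complex $C'$ is the augmented chain complex of $\mathcal P^+(S)$, shifted by one. Send a nonempty laminar family to the partition whose nonsingleton blocks are its maximal members. The families sent below a given partition form a cone, with any nonsingleton block as apex. By Quillen's fiber lemma [18], this equivariant poset map is a homotopy equivalence.

(ii) Let $Q\le\Gamma$ be a nontrivial $p$-subgroup, with orbit partition $o\in\mathcal P^+(S)$. If $\lambda\in\mathcal P^+(S)$ is $Q$-invariant, each block of $\lambda\vee o$ is the union of a $Q$-orbit of blocks of $\lambda$. Its weight is therefore a power of $p$. The inequalities $\lambda\le\lambda\vee o\ge o$ contract $\mathcal P^+(S)^Q$.

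We now apply Webb's theorem [19]. It says that if every nontrivial $p$-subgroup has a contractible fixed set in a finite $\Gamma$-poset, then the augmented mod $p$ chain complex is chain homotopy equivalent to a bounded complex of finitely generated projectives.

(iii) The norm map from coinvariants to invariants is natural and is an isomorphism on projectives. It is therefore a chain homotopy equivalence for $C'\otimes\mathbb F_p$.

On $\mathbb F_p[\Gamma/H]$, the norm map is multiplication by $|H|$. The stabilizer of a nonempty chain in $\mathcal P^+(S)$ contains $\operatorname{Aut}B$ for a cluster $B$ of its finest partition. The stabilizer of the empty chain is $\Gamma$. All these groups have order divisible by $p$, so the norm map is zero. Hence the complex of coinvariants is acyclic, and by Webb's theorem it computes $H_*(\Gamma;\bar C(S))$. $\square$

**Lemma 12.** *Let $I\subseteq S$ and $K=\operatorname{Aut}(S\setminus I)$. Then $H_j(K;\bar C(S))=0$ for $j>2|I|$.*

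*Proof.* Call a cluster *marked* if it meets $I$. We make two cancellations.

*Unmarked clusters.* Let $\mathcal L$ be a laminar family of marked clusters. It divides $S\setminus I$ into *pools*. The pool of $B\in\mathcal L$ consists of the elements of $B\setminus I$ that lie in no smaller member. One further pool contains the elements of $S\setminus I$ that lie in no member.

An unmarked cluster is compatible with $\mathcal L$ exactly when it lies in a single pool. A member of $\mathcal L$ is determined by its cardinality and any element of $I$ it contains. Hence the stabilizer of $\mathcal L$ in $K$ fixes every member, and equals $\prod_R\operatorname{Aut}R$, where $R$ runs over the pools.

Filter $\bar C(S)$ by the number of marked clusters. The part of the associated graded complex belonging to $\mathcal L$ is $\bigotimes_R\bar C(R)$, shifted by $|\mathcal L|$. Call $\mathcal L$ *admissible* if all its pools are reduced. By Shapiro's lemma, the Künneth formula, and Lemma 11(iii), an admissible orbit contributes one copy of $\mathbb F_p$ in degree $|\mathcal L|$ to $K$-homology. Other orbits contribute nothing.

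Thus $H_*(K;\bar C(S))$ is the homology of a complex $E$ with one generator for each $K$-orbit of admissible families. Comparison with the subcomplex of wholly marked families identifies its differential. It is the usual signed deletion of a member, with inadmissible families read as zero.

*Repeated traces.* The *trace* of $B$ is $B\cap I$. In a family $\mathcal L$, call the largest member with a given trace a *top*. Filter $E$ by the sum of the cardinalities of the tops. Deleting a top lowers this sum, so the associated graded differential deletes only the other members.

Let $\mathcal L$ be admissible, with family of tops $\mathcal L_0$. Let $B_1\subset\dots\subset B_s=B$ be the members with one trace, and let $p^{i_1}<\dots<p^{i_s}$ be their weights. Every other member contained in $B$ lies in $B_1$.

The pool of $B_{l+1}$ is therefore $B_{l+1}\setminus B_l$. It is reduced and has weight $p^{i_{l+1}}-p^{i_l}$. By uniqueness of base-$p$ expansions, all its elements have weights in $[p^{i_l},p^{i_{l+1}})$. The elements of the pool of $B_1$ have weights below $p^{i_1}$.

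The union $R$ of these pools is the pool of $B$ in $\mathcal L_0$. Their weight ranges are disjoint, so $R$ is reduced and $\mathcal L_0$ is admissible. Moreover,
$$B_l=B\setminus\{x\in R:\ x\text{ has weight at least }p^{i_l}\}.\tag{6}$$

Now fix an admissible family $\mathcal L_0$ with distinct traces. For $B\in\mathcal L_0$ with pool $R$, call the set
$$B\setminus\{x\in R:\ x\text{ has weight at least }p^i\}$$
*optional* if it is a cluster of weight $p^i$ different from $B$. Any collection of optional clusters can be added to $\mathcal L_0$. The result is laminar, and is admissible because pools are only divided. By (6), this gives every admissible family with tops $\mathcal L_0$. The stabilizer of $\mathcal L_0$ fixes each optional cluster.

The graded summand belonging to the orbit of $\mathcal L_0$ is thus the augmented chain complex of a full simplex on the optional clusters. It is acyclic unless there are none, in which case it lies in degree $|\mathcal L_0|$. The traces of $\mathcal L_0$ form a laminar family of distinct nonempty subsets of $I$, so $|\mathcal L_0|\le2|I|$. $\square$

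**Corollary 13.** *Let $H=\operatorname{Aut}I\times K$, and let $A$ be a finitely generated $\mathbb Z_{(p)}H$-module on which $K$ acts trivially. Then $\operatorname{Ext}^j_{\mathbb ZH}(C(S),A)=0$ for $j>2|I|$.*

*Proof.* First suppose $pA=0$. Let $P$ be the projective complex of Lemma 11(ii). The groups in question are the cohomology of $\operatorname{Hom}_{\operatorname{Aut}I}(P_K,A)$. The coinvariants $P_K$ form a bounded complex of projective $\mathbb F_p[\operatorname{Aut}I]$-modules, exact above degree $2|I|$ by Lemma 12. These projectives are also injective, so the terms above that degree split off successively as contractible summands.

The result follows for finite $A$ by filtration. For torsion-free $A$, its validity for $A/pA$ shows that multiplication by $p$ is onto on $\operatorname{Ext}^j$. This is a finitely generated $\mathbb Z_{(p)}$-module, so it vanishes. A general $A$ is an extension of a torsion-free module by a finite one. $\square$

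### 5.2. Homotopy Groups of Configuration Spaces

Assume that $d\ge6$ and that $\mathcal F$ contains the base-$p$ partition of $k$. Repeatedly merging $p$ equal parts turns any partition of $k$ into powers of $p$ into that partition. Hence $\mathcal F$ contains all partitions of $k$ into powers of $p$.

Let $S$ be a weighted set of weight $k$. Call a partition $\lambda$ of $S$ *forbidden* if its block weights do not form a member of $\mathcal F$. Coarsenings of forbidden partitions are forbidden, and the discrete partition is not. The *support* of $\lambda$ is the union of its nonsingleton blocks. Its *rank* $r(\lambda)$ is $|S|$ minus the number of blocks. The support has at most $2r(\lambda)$ elements.

Let $U(S)\subseteq(\mathbb R^d)^S$ be the complement of the subspaces
$$\{x:\ x\text{ is constant on each block of }\lambda\},\qquad\lambda\text{ forbidden}.$$
These have codimension $d\,r(\lambda)\ge3$. So $U(S)$ is nonempty and simply connected, with finitely generated homotopy groups. For $I\subseteq S$, define $U(S,I)\subseteq(\mathbb R^d)^I$ in the same way, using the forbidden partitions supported in $I$.

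Restriction $U(S)\to U(S,I)$ has a section. Choose distinct vectors $z_s$ with $|z_s|>1$, and put
$$x_s=\Big(1+\sum_{u\in I}|x_u|\Big)z_s\qquad(s\notin I).$$
The space of choices is connected. Let $e_I:U(S)\to U(S)$ be restriction followed by this section. Rescaling the distant points and varying the $z_s$ gives, for $g\in\operatorname{Aut}S$ and $g'\in\operatorname{Aut}(S\setminus I)$,
$$e_S=\mathrm{id},\qquad e_Ie_J\simeq e_{I\cap J},\qquad ge_Ig^{-1}\simeq e_{gI},\qquad g'e_I\simeq e_I.\tag{7}$$

These commuting idempotents split each homotopy or cohomology group $A$ of $U(S)$, or of a Postnikov section of it, as $\bigoplus_{I\subseteq S}A_I$. Here $e_J$ acts on $A_I$ as the identity if $I\subseteq J$, and as zero otherwise.

**Lemma 14.** *For $i\ge2$, one has $\pi_i(U(S))_I\otimes\mathbb Z_{(p)}=0$ whenever $|I|>(i-1)/2$.*

*Proof.* All homology and cohomology in this proof have coefficients in $\mathbb F_p$. The Goresky–MacPherson formula [20] gives
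$$\dim\tilde H^j(U(S,J))=\sum_{\lambda}\dim\tilde H_{d\,r(\lambda)-2-j}(\Delta_\lambda).\tag{8}$$
The sum is over forbidden $\lambda$ supported in $J$, and $\Delta_\lambda$ is the order complex of the forbidden partitions strictly finer than $\lambda$. This complex does not depend on $J$.

The left side of (8) is $\sum_{I\subseteq J}\dim\tilde H^j(U(S))_I$. By Möbius inversion, $\dim\tilde H^j(U(S))_I$ is the sum of the terms with support exactly $I$. Since $\dim\Delta_\lambda\le r(\lambda)-2$, a nonzero term requires
$$j\ge(d-1)r(\lambda)\ge4r(\lambda)+1\ge2|I|+1.$$
Therefore
$$\tilde H^j(U(S))_I=0\qquad\text{if }|I|>(j-1)/2.\tag{9}$$

We pass to homotopy groups by induction on $i$. Write $\pi_l=\pi_l(U(S))$, and let $Y$ be the Postnikov section retaining the degrees below $i$. The relative Hurewicz theorem gives a natural exact sequence
$$H^i(U(S))\longrightarrow\operatorname{Hom}(\pi_i,\mathbb F_p)\longrightarrow H^{i+1}(Y).\tag{10}$$
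By the Serre spectral sequences of the Postnikov tower, the last group has a filtration whose quotients are subquotients of the degree $i+1$ part of
$$\bigotimes_{2\le l<i}\ \bigotimes_{J\subseteq S}H^*\big(K((\pi_l)_J,l)\big),$$
where $K(\cdot,l)$ denotes an Eilenberg–Mac Lane space. This description is compatible with all the idempotents.

Consider a nonzero tensor of degree $i+1$ whose positive-degree factors have indices $(l_1,J_1),\dots,(l_s,J_s)$. It belongs to the summand $I=\bigcup J_q$, and $\sum l_q\le i+1$. The induction hypothesis gives $|J_q|\le(l_q-1)/2$, because an Eilenberg–Mac Lane space of a finite group of order prime to $p$ is mod $p$ acyclic.

If $s=1$, then $|I|\le(i-2)/2$. If $s\ge2$, then $|I|\le(i+1-s)/2\le(i-1)/2$. Together with (9) and (10), this gives $\operatorname{Hom}((\pi_i)_I,\mathbb F_p)=0$ for $|I|>(i-1)/2$. Finite generation completes the proof. $\square$

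### 5.3. Proofs of the Main Results

We use the standard obstruction theory for diagrams [21]. If $Z$ is a contravariant functor from a small category to nonempty simply connected spaces, and $\lim^{i+1}\pi_iZ=0$ for all $i\ge2$, then $\operatorname{holim}Z$ is nonempty.

*Proof of Theorem 5.* Necessity follows from Lemma 9 with $n$ large, since $\mathcal F$ is closed under splitting.

For sufficiency, put $G=\mathfrak S_k$. Every free $G$-CW complex maps equivariantly to the contractible free complex $EG$. So it suffices to show that the space $U^{hG}$ of equivariant maps $EG\to U$ is nonempty.

*One prime.* Fix $p$. Let $\mathcal C$ have one object for each isomorphism class of weighted sets of weight $k$. Its morphisms are the maps $S\to S'$ for which each fiber has the weight of its image point. Pullback of configurations makes $U(S)$ a contravariant functor on $\mathcal C$. Let $Z(S)=U(S)_{(p)}$ be its functorial localization at $p$ [22].

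Fix $i\ge2$. Filtering by $|S|$ gives a finite filtration of $\pi_iZ$. Its quotients are direct sums of functors $F_S$ that take the value $A=\pi_i(U(S))\otimes\mathbb Z_{(p)}$ at one object $S$ and vanish elsewhere. Put $\Gamma=\operatorname{Aut}S$.

The standard cochain complex for $\lim^*F_S$ has terms $\prod_{S_0\to\dots\to S_j}F_S(S_0)$. It equals $\operatorname{Hom}_\Gamma(D,A)$, where $D$ is the chain complex of the category $S\downarrow\mathcal C$ relative to its full subcategory of noninvertible maps. The complex $D$ is free over $\mathbb Z\Gamma$. Taking fibers is an equivariant equivalence from this pair of categories to $(\mathcal P(S),\mathcal P^+(S))$. Lemma 11(i) now gives
$$\lim\nolimits^jF_S=\operatorname{Ext}^j_{\mathbb Z\Gamma}(C(S),A).\tag{11}$$

By (7), $A$ is a direct sum of modules induced from the $A_I$. The inducing subgroup is $\operatorname{Aut}I\times\operatorname{Aut}(S\setminus I)$, and its second factor acts trivially. By Lemma 14, only sets with $2|I|\le i-1$ occur. Shapiro's lemma and Corollary 13 show that (11) vanishes for $j\ge i$.

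Hence $\lim^{i+1}\pi_iZ=0$ for all $i\ge2$, and $\operatorname{holim}Z$ is nonempty. Restrict a point of it to the object with $k$ elements of weight one. This object has automorphism group $G$ and configuration space $U$. Thus $(U_{(p)})^{hG}$ is nonempty.

*All primes.* Since $U$ is simply connected, it is the homotopy fiber product, over its rationalization, of $U[1/k!]$ and the spaces $U_{(p)}$ for $p\le k$ [22]. Functorial localization makes this diagram equivariant, and homotopy fixed points preserve homotopy fiber products.

If the homotopy groups of a simply connected $G$-space are $\mathbb Z[1/k!]$-modules, their positive-degree $G$-cohomology vanishes. Its homotopy fixed point space is then nonempty and path connected, by obstruction theory. This applies to $U[1/k!]$ and to the rationalization. So $U^{hG}$ is a homotopy fiber product of nonempty spaces over a path-connected space, and is nonempty. $\square$

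*Proof of Theorem 4.* Lemmas 7 and 8 give (3), and Corollary 10 gives (a). Under the hypotheses of (b) we have $t=k$, so $\nu\ge\theta(k)$.

Let $\mathcal F$ consist of the partitions $(b_i)$ of $k$ with $\sum\binom{b_i}2\le\theta(k)$. It is closed under splitting and contains every base-$p$ partition. Theorem 5, applied to $X$, gives $\nu\le\theta(k)$. $\square$

## 6. Conclusion

Expert rates add no information about which concepts are similar, but score-stable learning depends on them. With rates, one score is enough for consistency. Without them, $n-k+1$ scores are needed. On large ontologies, the best error attainable with any fixed number of scores is exactly $\theta(k)$, and six scores attain it.

These results concern deterministic algorithms and stability of the scores themselves. The optimal algorithm comes from an existence proof, and no efficiency is claimed. We do not know the least dimension in which Theorem 5 holds. Outside the range of Theorem 4(b), part (a) determines $\nu$ exactly when $t$ is $1$ or a prime power, and up to a factor $1+o(1)$ as $t\to\infty$.
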